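# Decomposing Positive DNFs with the Fewest Repeated Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of decomposing a positive DNF $\varphi$ by conjunctions and disjunctions whose components share only variables from a set $\Delta$, until every other variable occurs once. For a given $\Delta$, such a decomposition can be found or ruled out in polynomial time. Our main result is that a suitable $\Delta$ of size at most $k$, if one exists, can be found in time $2^{O(k^2)}|\varphi|^{O(1)}$, and that the exponent cannot be lowered to $o(k^2)$ unless the Exponential Time Hypothesis fails. We also show that if $\varphi$ has $n$ essential variables and an equivalent $\{\wedge,\vee,\neg\}$-formula with at most $n+k$ variable occurrences, then a shortest such formula can be found in time $2^{O(k\log k)}|\varphi|^{O(1)}$.

## 1 Introduction

Positive DNFs describe winning coalitions in voting games, working states of networks, and components of logic circuits. Decomposition is a standard way to shorten such descriptions. In the best case, alternating variable disjoint AND- and OR-decompositions ends with a *read-once* formula, in which no variable is repeated.

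Few functions admit this. Ponomaryov [1] therefore studied *$\Delta$-decomposition*, in which the components of a conjunction may share a given set of variables $\Delta$. He showed that the finest $\Delta$-decomposition of a positive DNF is computable in polynomial time. His result concerns one level of decomposition, and $\Delta$ is part of the input. In this paper, we ask when the process can be carried through all levels, and how to choose $\Delta$ for this purpose.

We call a function *$\Delta$-read-once* if it has a formula in which only variables from $\Delta$ are repeated. For example, the following DNF is not read-once, but it is $\{d\}$-read-once:
$$ad\vee db\vee bc\ \equiv\ ad\vee b(d\vee c).\tag{1}$$
It is not enough to examine the evaluations of $\Delta$ separately. The DNF $xy\vee xd\vee yd$ becomes read-once under both values of $d$, yet it is not $\{d\}$-read-once.

The case $\Delta=\varnothing$ is classical. Gurvich [2] characterized read-once functions (see also [3]), and Golumbic, Mintz and Rotics [4] gave a fast algorithm recognizing them from a positive DNF. The form of the input matters. Read-once recognition is coNP-complete for positive formulas of depth three [5], and read-twice recognition is NP-hard for positive formulas [6]. General formula minimization is $\Sigma_2^p$-complete [7, 8]. We are not aware of earlier fixed-parameter algorithms for the number of repeated variables or of repeated occurrences.

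First, we characterize $\Delta$-read-once functions by a pair of graphs, which gives a polynomial time algorithm for a given $\Delta$ (Theorem 1). This step is short. It combines the dual co-occurrence graph of Boros, Gurvich and Hammer [9] with the recursion used by Golumbic, Kaplan and Shamir [10] for the cograph sandwich problem. Then we show that a set $\Delta$ of size at most $k$ can be found or ruled out in time $2^{O(k^2)}|\varphi|^{O(1)}$ (Theorem 2). The problem is NP-complete, and the quadratic exponent is optimal under the Exponential Time Hypothesis (Theorem 3). Finally, we count occurrences instead of variables. We show that formula minimization for positive DNFs is fixed-parameter tractable in the excess of the formula size over the number of essential variables (Theorem 4).

The closest graph problem we know is the removal of leaves from rooted trees so that they have an agreement supertree. It is W[2]-hard in the number of removed leaves [11] and tractable when the number of trees is also a parameter [12]. Our algorithm uses iterative compression [13], chains of minimum separators [14], and their grouping into connected bundles, as in flow augmentation [15]. The new ingredient is an exchange argument (Lemma 5), which shows that only a few separators of a chain need to be examined.

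## 2 Preliminaries

A *formula* is a binary tree of $\wedge$- and $\vee$-gates with literals or constants at the leaves. It is *positive* if it has no negated variables. Its *size* is the number of occurrences of variables. We identify a DNF $\varphi$ with its function and write $|\varphi|$ for its length. The result of substituting an assignment $d$ is $\varphi[d]$, and $\varphi[X=c]$ results from giving the value $c$ to all variables of $X$. The set of variables on which $\varphi$ depends is $\mathrm{ess}(\varphi)$.

Deleting from a positive DNF every term that contains another one leaves exactly its prime implicants. Hence essential variables and equivalence of positive DNFs are computable in polynomial time. We assume that the input has been reduced in this way, and put $V=\mathrm{ess}(\varphi)$ and $n=|V|$.

**Definition 1 (Bigraph, Knot).** A *bigraph* is a graph with red and blue edges, where a pair of vertices may have both colours. A *knot* is a set of at least two vertices that induces a connected graph in each colour. A *transversal* is a set of vertices that meets every knot.

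The union of two intersecting knots is a knot. The maximal knots can be found in polynomial time by repeatedly splitting the vertex set into red or blue components.

**Definition 2 (Bigraph of a DNF).** The bigraph $G(\varphi)$ has vertex set $V$. A pair $xy$ is red if some assignment to all other variables turns $\varphi$ into $x\wedge y$. It is blue if some such assignment turns $\varphi$ into $x\vee y$.

**Remark 1.** Let $D\subseteq V$. By definition, a pair outside $D$ has a given colour in $G(\varphi)$ iff it has this colour in $G(\varphi[d])$ for some $D$-assignment $d$.

A pair is red iff it lies in a prime implicant, and blue iff it lies in a prime implicate. Thus Gurvich's theorem [2, 3] says that *$\varphi$ is read-once iff no pair has both colours*. In this case every pair of essential variables has a colour, given by the gate at which the two variables meet.

**Lemma 1 (Computing the Bigraph [9]).** *$G(\varphi)$ is computable in polynomial time.*

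*Proof.* Red edges are read off the terms. A pair $xy$ is blue iff there are terms $\tau,\tau'$ with $\tau\cap\{x,y\}=\{x\}$ and $\tau'\cap\{x,y\}=\{y\}$ such that $(\tau\cup\tau')\setminus\{x,y\}$ contains no term. Indeed, making exactly this set true gives $x\vee y$. Conversely, under an assignment that gives $x\vee y$, some terms $\tau,\tau'$ reduce to $x$ and $y$, and they have the stated property. $\square$

**Lemma 2 (One Level of Decomposition).** *Let $V\setminus\Delta$ be partitioned into $X_1,X_2$. If no blue edge joins $X_1$ to $X_2$, then $\varphi\equiv\varphi[X_2=1]\wedge\varphi[X_1=1]$. If no red edge does, then $\varphi\equiv\varphi[X_2=0]\vee\varphi[X_1=0]$.*

*Proof.* In the first case $\varphi$ implies both factors. An assignment falsifying $\varphi$ falsifies a prime implicate. This implicate misses $X_1$ or $X_2$, so one of the factors is false. The second case is dual. $\square$

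Conversely, a conjunction of a function of $x$ and a function of $y$ is never $x\vee y$. So the finest variable partition of [1] consists of the blue components of $G(\varphi)-\Delta$.

## 3 Multilevel $\Delta$-decomposition of Positive DNFs

**Theorem 1 ($\Delta$-Read-Once Criterion).** *For a positive DNF $\varphi$ and $\Delta\subseteq V$, the following are equivalent:*

- *(a) $\varphi$ has a positive formula in which only variables from $\Delta$ are repeated;*
- *(b) $\varphi$ is $\Delta$-read-once;*
- *(c) $\Delta$ is a transversal of $G(\varphi)$.*

*In polynomial time one can compute either a formula as in (a) or a knot disjoint from $\Delta$.*

*Proof.* Clearly (a) implies (b). Assume (b), and let $S\subseteq V\setminus\Delta$ with $|S|\geq2$. The lowest gate above all variables of $S$ splits $S$ into two nonempty parts. Suppose it is a conjunction, and take $x,y$ from different parts. Any assignment to the other variables leaves a constant or a conjunction of a function of $x$ and a function of $y$. Hence $xy$ is not blue, and $S$ is not a knot. A disjunction is treated dually. This proves (c).

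Now run the following procedure with $X=V\setminus\Delta$. Colours always refer to the input DNF, and the parts $X_1,X_2$ are nonempty.

```
procedure Decompose(φ, X)
  if X = ∅   then return φ
  if X = {x} then return (x ∧ φ[x=1]) ∨ φ[x=0]
  if X splits into X1, X2 with no blue edge between them then
     return Decompose(φ[X2=1], X1) ∧ Decompose(φ[X1=1], X2)
  if X splits into X1, X2 with no red edge between them then
     return Decompose(φ[X2=0], X1) ∨ Decompose(φ[X1=0], X2)
  stop and report the knot X
```

By Remark 1, substitution creates no edges, so every step is justified by Lemma 2. There are $O(n)$ calls, each on a DNF no longer than the input. Under (c) no knot is reported, and the output satisfies (a). $\square$

## 4 Finding a Smallest $\Delta$

Fix $k\geq1$, and call a transversal of size at most $k$ a *solution*. The only property of $G(\varphi)$ that we need is the following one.

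**Lemma 3 (Clique Cover).** *In time $2^{O(k)}|\varphi|^{O(1)}$ one can either establish that there is no solution, or compute sets $V_1,\ldots,V_t$, where $t=2^{O(k)}$, such that any two vertices of one $V_i$ are joined by an edge of some colour and every edge lies in some $V_i$.*

*Proof.* Take a maximal family of disjoint pairs having both colours. These pairs are knots, so there is no solution if there are more than $k$ of them. Otherwise let $D$ be their union.

For a $D$-assignment $d$, no pair has both colours in $G(\varphi[d])$. By Gurvich's theorem, $V_d=\mathrm{ess}(\varphi[d])$ is a clique when colours are ignored. By Remark 1, these at most $4^k$ cliques cover all edges outside $D$. They also cover all vertices outside $D$. For each $w\in D$ and each $d$, add the set consisting of $w$ and its neighbours in $V_d$. Finally, add the edges inside $D$. $\square$

Until Theorem 2, let $G$ be any bigraph with such a cover, and let $W$ be a known transversal of $G$ with $|W|\leq k+1$.

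**Lemma 4 (Terminals).** *Given a knot $S$, one can compute in time polynomial in $|G|$ and $t$ a set $Q\subseteq S$ of size at most $4t^2$ with the following property. Every transversal disjoint from $Q$ separates two vertices of $Q$ in the red or in the blue graph induced on $S$.*

*Proof.* Consider the sets $S_i=S\cap V_i$ with at least two elements. Suppose one of them is a knot. Then it contains a pair with both colours, or its two graphs are connected and complementary. In the latter case it contains an induced path on four vertices, by Seinsche's theorem [16]. In both cases we obtain a knot with at most four vertices and take it as $Q$.

Otherwise each $S_i$ splits into two nonempty parts with no edge of one colour between them. All pairs across the split then have the other colour, which we call the colour of $S_i$. Put into $Q$ one vertex from each part of each $S_i$, and one vertex from each nonempty $S_i\cap S_j$. For every $K\supseteq Q$, the set $S_i\cap K$ is then connected in the colour of $S_i$.

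Suppose a transversal $Z$ misses $Q$, and $Q$ lies in one red component $X_r$ and in one blue component $X_b$ of $S\setminus Z$. Put
$$K=Q\ \cup\ \Big(X_r\cap\bigcup_{S_i\text{ blue}}S_i\Big)\ \cup\ \Big(X_b\cap\bigcup_{S_i\text{ red}}S_i\Big).$$
We show that $K$ is red-connected. A vertex of the third set is red-connected to $Q$ inside some $S_i\cap K$. Any other vertex of $K$ is joined to a fixed vertex of $Q$ by a red path in $X_r$. Assign to each edge of the path a set $S_i$ containing it.

A vertex of the path outside $K$ lies in no blue set, so its two edges are assigned red sets $S_i,S_j$. Replace this vertex by a vertex of $Q\cap S_i\cap S_j$. After all replacements, consecutive vertices are joined by a red edge or lie in a common red set $S_i\cap K$. Thus $K$ is red-connected. By symmetry it is blue-connected, so it is a knot missed by $Z$, a contradiction. $\square$

It remains to search for such a separator. Both of its sides may contain knots, so we cannot simply take a separator closest to one side.

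**Definition 3 (Configuration).** A *configuration* consists of a vertex set $Y$, a set $S$ containing every knot of $G-Y$ that it meets, a colour, and disjoint sets $A,B\subseteq S\setminus Y$. Let $\Gamma$ be the graph of this colour induced on $S\setminus Y$. A solution *fits* the configuration if it contains $Y$, misses $A\cup B$, and separates $A$ from $B$ in $\Gamma$.

Let $\lambda$ be the least number of vertices outside $A\cup B$ that separate $A$ from $B$ in $\Gamma$, with $\lambda=\infty$ if an edge joins $A$ to $B$. A component of $\Gamma-(A\cup B)$ is *active* if it has neighbours in both $A$ and $B$. Let $\kappa$ be the number of active components. A finite $\lambda$ is the sum of the separator sizes needed in the active components, so $\kappa\leq\lambda$. If a solution fits, then $|Y|+\lambda\leq k$.

Consider a configuration with $|Y|+\lambda\leq k$ and an active component $U$. By symmetry, let its colour be red. Put $\Gamma_U=\Gamma[A\cup U\cup B]$, and let $p$ be the least number of vertices of $U$ separating $A$ from $B$ in $\Gamma_U$. Then $1\leq p\leq k$.

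*Layers.* Put $C_0=A$ and $C_{m+1}=B$. We compute a partition
$$U=L_0\cup C_1\cup L_1\cup\dots\cup C_m\cup L_m,\qquad m\geq1,$$
with possibly empty sets $L_i$, such that:

- $|C_1|=\dots=|C_m|=p$;
- every edge of $\Gamma_U$ lies in some set $C_i\cup L_i\cup C_{i+1}$;
- no set of at most $p$ vertices of $L_i$ separates $C_i$ from $C_{i+1}$ in $\Gamma[C_i\cup L_i\cup C_{i+1}]$.

To do so, start with $L_0=U$. While the last condition fails, insert the separator as a new layer, and split the rest of $L_i$ into the part reachable from $C_i$ and the remainder. The new layer separates $A$ from $B$, so its size is exactly $p$.

For $a<b$, write $H[a,b]=C_a\cup L_a\cup\dots\cup C_b$ and $H(a,b)=H[a,b]\setminus(C_a\cup C_b)$. All $\Gamma$-neighbours of $H(a,b)$ lie in $H[a,b]$. By Menger's theorem there are $p$ paths from $A$ to $B$ with disjoint interiors in $U$, which we call *flow paths*. Each meets each of $C_1,\ldots,C_m$ exactly once, and together they cover these layers. Since $U$ is connected, every red component of $H[a,b]$, for $1\leq a<b\leq m$, meets $C_a\cup C_b$. It therefore contains a segment of a flow path from $C_a$ to $C_b$.

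*Bundles.* Put $i_0=1$. As long as possible, let $i_r$ be the least index with $i_{r-1}<i_r\leq m$ such that $M_r=H[i_{r-1},i_r]$ is red-connected. This gives the *bundles* $M_1,\ldots,M_s$, where $s\geq 0$. A vertex lies in at most two bundles. A *run* is a maximal sequence of consecutive bundles disjoint from $W$.

Put $h=2k+4t$. A bundle is *rich* if it belongs to a run and, whenever it meets $V_i\cap V_j$ (possibly with $i=j$), more than $h$ later bundles of this run also meet $V_i\cap V_j$. In particular, a rich bundle is followed by more than $h$ bundles in its run. The bundle $M_r$ is *ordinary* if $M_r,\ldots,M_{r+h}$ are all rich.

At most $2k+2$ bundles meet $W$, so there are at most $2k+3$ runs. Each run has at most $t^2(h+1)$ bundles that are not rich. Hence the number of non-ordinary bundles is polynomial in $k$ and $t$.

*Marks.* Mark the indices $0,1,i_s,m,m+1$. For each non-ordinary bundle $M_r$, also mark $i_{r-1}$, $i_r-1$ and $i_r$. Any two consecutive marked indices $a<b$ are of one of the following types:

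1. $b=a+1$;
2. $1\leq a<b\leq m$, and $H[a,b]$ is not red-connected;
3. $H[a,b]$ is a union of ordinary bundles.

**Lemma 5 (Exchange Lemma).** *Let $a<b$ be of type 3, and let $Z\supseteq Y$ be a solution. Then $Z'=(Z\setminus H(a,b))\cup C_a$ is a transversal.*

*Proof.* Suppose a knot $K$ misses $Z'$. We construct a knot that misses $Z$. Since $K$ meets $Z$, it meets $H(a,b)$. It also misses $Y$, so $K\subseteq S\setminus Y$.

Let $M_r$ be the last bundle of $H[a,b]$, and consider the later bundles of its run. Discard those that meet $Z$. Then, while some $V_i$ meets at least one and at most four of the remaining bundles, discard these as well. At most $2k+4t=h$ bundles are discarded. Call the others *survivors*.

The first survivor $M_{r'}$ has $r'\leq r+h+1$. Put $e=i_{r'-1}$ and $N=H(a,e)\supseteq H(a,b)$. All bundles forming $H[a,e]$ are rich, since $M_r$ is ordinary. Let $K'$ be the union of $K\setminus N$ and all survivors. Then $K'\subseteq S\setminus Y$, and $K'$ misses $Z$. We need three facts.

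(i) *Every survivor meets $K\setminus N$.* The knot $K$ contains a vertex of $W$, which lies in no bundle of the run. Take a red path in $K$ from $H(a,b)$ to this vertex. For every $j$ from $b$ to the last layer of the run, the path leaves $H(a,j)$. It misses $C_a$, so it meets $C_j$. Survivors are disjoint from $N$, and the claim follows.

(ii) *If $N$ meets $V_i\cap V_j$, then so does a survivor.* Among the bundles forming $H[a,e]$, take the last one that meets $V_i\cap V_j$. It is rich, so more than $h$ later bundles of the run meet this set. All of them have index at least $r'$, and one of them survives.

(iii) *If $V_i$ meets a survivor, then $V_i\cap K'$ is blue-connected.* The set $V_i$ meets at least five survivors. Choose $x,x'\in V_i$ in the first and the last of them. A path from $x$ to $x'$ in $\Gamma_U$ meets four different layers $C_j$. So $x,x'$ are distinct, are not joined by a red edge, and have no common red neighbour in $K'$. Since $V_i$ is a clique, $xx'$ is blue, and every other vertex of $V_i\cap K'$ has a blue edge to $x$ or $x'$.

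A red path in $K$ can enter and leave $N$ only through $C_e$, which lies in the red-connected set $M_{r'}$. Hence $K\setminus N$ lies in one red component of $K'$. By (i), $K'$ is red-connected.

Now take a blue path in $K$ with ends outside $N$, and assign to each edge a set $V_i$ containing it. If a vertex of the path lies in $N$ and its edges are assigned $V_i,V_j$, use (ii) to replace it by a vertex of $V_i\cap V_j$ in a survivor. By (iii), consecutive vertices remain blue-connected in $K'$. So $K\setminus N$ lies in one blue component of $K'$.

By (iii) again, the ends of any red edge of a survivor are blue-connected in $K'$. Hence each survivor lies in one blue component. By (i), $K'$ is blue-connected. Thus $K'$ is a knot missed by $Z$, a contradiction. $\square$

**Theorem 2 (Computing a Smallest $\Delta$).** *Given a positive DNF $\varphi$ and $k$, one can find in time $2^{O(k^2)}|\varphi|^{O(1)}$ a formula for $\varphi$ with at most $k$ repeated variables, or establish that none exists.*

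*Proof.* By Theorem 1 it suffices to find a solution in $G(\varphi)$. Compute the cover of Lemma 3, which restricts to every induced subgraph. Add the vertices one at a time. If the current subgraph has no solution, neither has $G(\varphi)$. Otherwise its solution, together with the next vertex, is a transversal $W$ of the next subgraph $G$. So we may assume that $W$ is known.

We search a tree of configurations, starting with $Y=S=A=B=\varnothing$ and dropping those with $|Y|+\lambda>k$. We show that
$$\mu=3|Y|+\lambda+\kappa\ \leq\ 3k$$
increases from a configuration to each retained child. We also show that if some solution fits a configuration, then either a solution is output there or some solution fits a child.

Suppose $\kappa=0$, so that $\lambda=0$. If $G-Y$ has no knot, output $Y$. Otherwise take a maximal knot of $G-Y$ as the new $S$, and compute $Q$ by Lemma 4. For each $q\in Q$, create a child with $q$ added to $Y$ and $A=B=\varnothing$. For each colour and distinct $q,q'\in Q$, create a child with $A=\{q\}$ and $B=\{q'\}$. Here $\lambda\geq1$, since $S$ is a knot. Thus $\mu$ increases, and by Lemma 4 a fitting solution fits a child.

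Suppose $\kappa>0$. Choose an active component $U$, compute the marks, and create the following children:

- (α) for a marked $a\in\{1,\ldots,m\}$, add one vertex of $C_a$ to $Y$;
- (β) for a marked $a\in\{1,\ldots,m\}$, split $C_a$ into two nonempty parts, and add one to $A$ and the other to $B$;
- (γ) for consecutive marked $a<b$ of type 1 or 2, add $C_a$ to $A$ and $C_b$ to $B$.

In (α), each of $\lambda,\kappa$ falls by at most one, so $\mu$ increases. In a retained child of kind (β) or (γ), neither number falls: the other active components are unchanged, and every new separator also separates the old sets $A,B$.

In (β), a flow path through a new vertex of $B$ gives an active component before $C_a$, and a flow path through a new vertex of $A$ gives one after $C_a$. So $\kappa$ increases. In (γ) of type 1, more than $p$ vertices of $L_a$ are needed, so $\lambda$ increases. In (γ) of type 2, two components of $H[a,b]$ contain flow segments, so $\kappa$ increases.

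Let $Z$ fit the configuration. If $Z$ meets a marked layer, it fits a child (α). Otherwise let $X$ be the set reachable from $A$ in $\Gamma-Z$. If $X$ splits a marked layer, then $Z$ fits a child (β). If not, there are consecutive marked $a<b$ with $C_a\subseteq X$ and $C_b\cap X=\varnothing$. For types 1 and 2, $Z$ fits a child (γ).

For type 3, each flow path contains a vertex of $Z\cap H(a,b)$. The transversal $Z'$ of Lemma 5 therefore has $|Z'|\leq|Z|$. It agrees with $Z$ outside $U$, and it separates $A$ from $B$ in $\Gamma_U$ because it contains $C_a$. Hence $Z'$ fits a child (α).

The tree has depth at most $3k$. Each node has at most $2^k(k+t)^{O(1)}=2^{O(k)}$ children and is processed in time $2^{O(k)}n^{O(1)}$. This gives the stated bound. $\square$

## 5 Hardness of Finding a Smallest $\Delta$

The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNFs with $\nu$ variables cannot be decided in time $2^{o(\nu)}$ [17]. The quadratic exponent arises because logarithmically many repeated variables suffice to encode any bigraph.

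**Lemma 6 (Encoding a Bigraph).** *Given a bigraph $G$ with $q\geq2$ coloured edges and a number $k$ not exceeding its number of vertices, one can compute in polynomial time a positive DNF $\varphi$ with the following property. For $s=2\lceil\log_2q\rceil$, the bigraph $G$ has a transversal of size at most $k$ iff $\varphi$ has a formula with at most $k+s$ repeated variables.*

*Proof.* Isolated vertices may be deleted. Number the edges by distinct binary words $e$ of length $s/2$. Let $\Sigma$ consist of new variables $d_{i,0},d_{i,1}$ for $1\leq i\leq s/2$. Put $T_e=\bigwedge_i d_{i,e_i}$ and
$$\psi=\bigvee_i d_{i,0}d_{i,1}\ \vee\bigvee_{e=xy\text{ red}}T_e\,xy\ \vee\bigvee_{e=xy\text{ blue}}(T_e\,x\vee T_e\,y).$$
A $\Sigma$-assignment turns $\psi$ into a constant or into the function $x\wedge y$ or $x\vee y$ of a single edge. Every edge arises in this way. By Remark 1, $G(\psi)-\Sigma=G$. With further new variables, put
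$$\varphi=\psi\ \vee\ \bigvee_{d\in\Sigma}\ \bigvee_{j=0}^{k+s}\,(a_{dj}\,d\vee d\,b_{dj}\vee b_{dj}\,c_{dj}).$$
If $Z$ is a transversal of $G$, then $\psi$ is $(Z\cup\Sigma)$-read-once by Theorem 1. So is $\varphi$, by (1).

Conversely, let $\varphi$ be $\Delta$-read-once with $|\Delta|\leq k+s$. Setting all variables except $d,b_{dj}$ to $0$ gives $d\wedge b_{dj}$. Changing $a_{dj},c_{dj}$ to $1$ gives $d\vee b_{dj}$. So $\{d,b_{dj}\}$ is a knot for $k+s+1$ values of $j$, which forces $\Sigma\subseteq\Delta$. By Remark 1, $G$ is a subgraph of $G(\varphi)$. Hence the at most $k$ variables of $\Delta\setminus\Sigma$ meet every knot of $G$. $\square$

**Theorem 3 (Lower Bound).** *Deciding whether a positive DNF $\varphi$ has a formula with at most $k$ repeated variables is NP-complete. Under ETH, it cannot be done in time $2^{o(k^2)}|\varphi|^{O(1)}$.*

*Proof.* Membership in NP follows from Theorem 1. Take an instance of Hitting Set, with a nonempty family of nonempty sets $E\subseteq\Omega$ and a bound $k\leq|\Omega|$. Build a bigraph whose vertices are the elements $u\in\Omega$, roots $r_0,\ldots,r_k$, a vertex $z_E$ for each $E$, and a vertex $x_{E,u}$ for each $u\in E$.

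- The red edges are all $r_iz_E$, together with $z_Eu$ and $ux_{E,u}$ for $u\in E$.
- The blue edges are all $r_iu$, together with a path for each $E$ that visits all $x_{E,u}$ and ends in $z_E$. The first vertex of this path also has blue edges to all roots.

Each set $\{r_i,z_E\}\cup E\cup\{x_{E,u}:u\in E\}$ is a knot. A transversal of size at most $k$ misses some root. Drop its roots, and replace each of its vertices $z_E$ or $x_{E,u}$ by an element of $E$. This gives a hitting set.

Conversely, suppose a knot $K$ misses a hitting set $Z$. For $u\in Z$, the vertex $x_{E,u}$ has no red neighbour in $K$, so it is not in $K$. Thus each of the blue paths is broken. If $z_E\in K$, then $K$ lies in the final part of the path of $E$, which has no red edge. So $K$ contains no $z_E$. It then contains no root, for lack of red neighbours, and no element, for lack of blue neighbours. The remaining vertices span no red edge, a contradiction. With Lemma 6, this proves NP-hardness.

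Now take a 3-CNF with $\nu$ variables, and split them into $k=\lceil\sqrt\nu\rceil$ groups of size at most $k$. Let $\Omega$ consist of the pairs formed by a group and an assignment to it. For each group, form the set of its assignments. For each clause, form the set of elements of $\Omega$ that satisfy it. A hitting set of size at most $k$ is exactly a satisfying assignment.

This instance has size $2^{O(\sqrt\nu)}$. Hence the reduction gives $|\varphi|=2^{O(\sqrt\nu)}$ and the parameter $k+s=O(\sqrt\nu)$. An algorithm as in the statement would decide satisfiability in time $2^{o(\nu)}$. $\square$

## 6 Minimization of Almost Read-Once Formulas

Theorem 2 does not bound how often the variables of $\Delta$ are repeated. We now look for formulas of size at most $n+k$, where $k\geq1$. Everything in this section holds both for arbitrary formulas and for positive ones.

Give each variable a positive integer weight $w(x)$, initially $1$. The *excess* of a formula for $\varphi$ is $\sum_{x\in V} w(x)(o_x-1)$, where $o_x$ is the number of occurrences of $x$. We shrink $\varphi$ by two rules. The case $n\leq1$ is trivial, so let $n\geq2$.

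Distinct variables $x,y$ are *twins* if, for some $c\in\{0,1\}$, we have $y\notin\mathrm{ess}(\varphi[x=c])$ and $x\notin\mathrm{ess}(\varphi[y=c])$. Then $\varphi$ depends on them only through $x\wedge y$ (for $c=0$) or $x\vee y$ (for $c=1$).

**Rule 1.** For twins $x,y$, replace $\varphi$ by $\varphi[y=1-c]$ and add $w(y)$ to $w(x)$.

This preserves the least excess, by the weighting argument of [7]. In one direction, substitute $x\wedge y$ or $x\vee y$ for $x$. In the other, set the more frequent twin to $1-c$ and call the remaining one $x$.

**Definition 4 (Chain).** Let $z=(z_1,\ldots,z_m)$, where $m\geq2$, be distinct variables with constants $c_1,\ldots,c_m\in\{0,1\}$ such that $c_{i+1}=1-c_i$. The *state* of an assignment to $z$ is $c_i$ for the least $i$ with $z_i=c_i$, and is $*$ if there is no such $i$. We call $z$ a *chain* of $\varphi$ if the result of substituting an assignment to $z$ depends only on its state. The three results are denoted by $\varphi_0\leq\varphi_*\leq\varphi_1$.

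Let $\circ_i$ be $\wedge$ if $c_i=0$ and $\vee$ if $c_i=1$. The formula
$$z\langle F\rangle=z_1\circ_1(z_2\circ_2(\cdots(z_m\circ_mF)\cdots))$$
reduces to $0$, $1$ and $F$ in the states $0$, $1$ and $*$. Compute $\varphi_0,\varphi_*,\varphi_1$ from one assignment of each state. Then $z$ is a chain iff $\varphi\equiv\varphi_0\vee(\varphi_*\wedge z\langle1\rangle)\vee(\varphi_1\wedge z\langle0\rangle)$. The right-hand side expands to a positive DNF of polynomial size, so this can be tested in polynomial time. A prefix of a chain of length at least two is again a chain.

**Lemma 7 (Unique Successor).** *Suppose $\varphi$ has no twins, and $x=z_j$ in a chain of length $m$, where $3\leq j<m$. Then $c_j$ and $z_{j+1}$ are determined by $\varphi$ and $x$ alone, and are computable in polynomial time.*

*Proof.* The chain variables are essential, so $\varphi_0\not\equiv\varphi_1$. For $i\geq2$, the substitution $z_i=c_i$ makes the state a boolean function depending on all of $z_1,\ldots,z_{i-1}$. Hence
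$$\mathrm{ess}(\varphi[z_i=c_i])=\mathrm{ess}(\varphi_0)\cup\mathrm{ess}(\varphi_1)\cup\{z_1,\ldots,z_{i-1}\}.\tag{2}$$
In particular, $x=c_j$ makes $z_{j+1}$ inessential.

In contrast, $x=1-c_j$ leaves all other variables essential. All three states remain attainable, which settles the variables outside the chain. Since $z_m$ is essential, $\varphi_{c_m}\not\equiv\varphi_*$. Any $z_i$ with $i\neq j$ can still switch the state between $c_m$ and $*$ if $c_i=c_m$. Otherwise it can switch the state between $0$ and $1$, when $z_m=c_m$. This determines $c_j$.

By (2), the variable $y=z_{j+1}$ satisfies $\mathrm{ess}(\varphi[y=1-c_j])=\mathrm{ess}(\varphi[x=c_j])\cup\{x\}$. Two different variables with this property would be twins. $\square$

Thus a chain of a DNF without twins is determined by its length, by $c_1$, and by its first three variables. All chains can therefore be listed in polynomial time.

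**Lemma 8 (Shape of a Short Formula).** *Suppose $\varphi$ has no twins, and let $F$ be a constant-free formula for $\varphi$ of excess at most $k$. Then $F$ is obtained from a formula with at most $2k$ leaves by inserting above each node a possibly empty stack of gates $z\langle\cdot\rangle$ with unrepeated variables. Every stack of length at least two is a chain of $\varphi$. Fewer than $13k$ variables fail to occupy a position $3\leq j<m$ in a stack of length $m$.*

*Proof.* At most $k$ variables are repeated, with at most $2k$ occurrences in total. An unrepeated variable is not negated, since $\varphi$ is positive and depends on it. No gate has two unrepeated variables as its children, since they would be twins. So every gate has a repeated leaf below it.

Removing the unrepeated leaves and suppressing their parents leaves a formula with at most $4k-1$ nodes. Consecutive suppressed gates alternate, since otherwise their variables would be twins. They therefore form stacks, and $F$ depends on a stack only through its state. The number of exceptional variables is at most $k+3(4k-1)<13k$. $\square$

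Put $\ell=13k+3$.

**Rule 2.** If $\varphi$ has no twins and has a chain $z$ of length $\ell+2$, replace it by $\psi=\varphi[z_{\ell+1}=1-c_{\ell+1},\ z_{\ell+2}=1-c_{\ell+2}]$.

**Lemma 9 (Shortening a Chain).** *The DNF $\psi$ depends on all remaining variables, and its least excess is at most that of $\varphi$. Any formula for $\psi$ of excess at most $k$ can be converted in polynomial time into a formula for $\varphi$ of no greater excess.*

*Proof.* The sequence $z_1,\ldots,z_\ell$ is a chain of $\psi$ with the same functions $\varphi_0,\varphi_*,\varphi_1$. For any $i<\ell$, replacing $z_i,z_{i+1}$ in this chain by four fresh variables gives $\varphi$ up to renaming. Every assignment to the four variables acts as some assignment to $z_i,z_{i+1}$. So an inessential variable or a pair of twins of $\psi$ that avoids $z_i,z_{i+1}$ would persist in this copy of $\varphi$. Since $i$ is arbitrary, $\psi$ has neither. Substituting constants does not increase the excess, which proves the first assertion.

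Let $F$ be a constant-free formula for $\psi$ of excess at most $k$. By Lemma 8, one of the $13k$ variables $z_3,\ldots,z_{\ell-1}$, say $z_j$, lies in a stack and is neither among its first two variables nor its last. By Lemma 7, $F$ has a subformula $z_j\circ_j(z_{j+1}\circ_{j+1}F')$, where $z_j,z_{j+1}$ are unrepeated.

Substitute $1-c_i$ for every other $z_i$ throughout $F$. The result computes $\varphi_\sigma$, where $\sigma$ is the state of $(z_j,z_{j+1})$. Now replace the two displayed gates by the whole stack $z\langle\cdot\rangle$ of length $\ell+2$. The new formula computes $\varphi_\sigma$, where $\sigma$ is the state of $z$, so it computes $\varphi$. Each chain variable occurs once, and the other variables occur as often as before. $\square$

**Theorem 4 (Computing a Shortest Formula).** *Given a positive DNF $\varphi$ with $n$ essential variables and $k$, one can decide in time $2^{O(k\log k)}|\varphi|^{O(1)}$ whether $\varphi$ has a formula of size at most $n+k$, and if so, compute a shortest one. The same holds for positive formulas.*

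*Proof.* Apply Rules 1 and 2 as long as possible. This takes polynomial time. If one variable is left, take it as the formula. Otherwise the reduced DNF has no twins and no chain longer than $\ell+1$. By Lemma 8, we may reject unless it has at most $k+(4k-1)(\ell+1)=O(k^2)$ variables.

Enumerate the formulas of the shape given in Lemma 8. There are $2^{O(k\log k)}$ underlying formulas. By Lemma 7, there are $k^{O(1)}$ choices for each of the at most $4k-1$ stacks. Keep the candidates that contain every variable, have excess at most $k$, and negate no unrepeated variable.

To test a candidate, try the at most $2^k$ assignments to its repeated variables. Each leaves a constant or a positive read-once formula. The expansion of such a formula consists of its prime implicants, and their number can be computed bottom-up. If this number exceeds the number of terms of the DNF, the candidate fails. Otherwise expand the formula and compare it with the DNF under the same assignment.

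If no candidate passes, reject. Otherwise take a correct candidate of least excess and undo the rules. The rules do not increase the least excess, and undoing them does not increase the excess of our formula. The result is therefore a shortest formula for the input. $\square$

The procedure below summarizes this algorithm.

```
procedure Minimize(φ, k)
  give every variable weight 1
  while Rule 1 or Rule 2 applies do apply it and record the step
  if φ has more than k + (4k−1)(13k+4) variables then return "no"
  F ← a correct candidate of least excess       (see Theorem 4)
  if there is none then return "no"
  undo the recorded steps on F in reverse order (see Rule 1, Lemma 9)
  return F
```
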